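\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{jheppub}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nc}{\mathrm{NC}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\title{Beyond two replicas: A rigidity theorem for the sum over replica wormholes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{In the Penington-Shenker-Stanford-Yang model with an arbitrary bulk entanglement spectrum, the planar replica saddles add up to the moments of a free multiplicative convolution. We ask whether the saddles could have carried any other weights. We allow the $n$-replica partition function to be any polynomial in the wormhole amplitudes and the brane loops that has degree $n$ in each of the two input spectra, with real weights independent of the inputs. We require that, for all finite input spectra, the output is a spectral density obeying the rank bound and Weyl's eigenvalue inequalities when either input is split in two.

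We prove that if the one- and two-replica partition functions take their usual values, then a planar limit exists and is given by the free convolution formula for every $n$. The total weight of each type of planar saddle, replica-symmetric or not, is thus fixed without assuming a matrix model or any statistical independence. The radiation entropy of every such sum approaches the free convolution value, uniformly over normalized input spectra, as their min-entropies grow. Examples show that positivity alone does not suffice, that Weyl's inequalities are needed in both inputs, and that the subleading weights are not determined.}

\begin{document}
\maketitle

\section{Introduction}\label{sec:intro}

The gravitational derivation of the Page curve~\cite{page} sums over geometries that connect the replicas~\cite{pssy,ahmst}. The island formula keeps only the replica-symmetric ones. The others matter near the Page transition, and they change the entropy at leading order when the bulk entanglement spectrum is far from flat~\cite{ap}. In the Penington-Shenker-Stanford-Yang (PSSY) model~\cite{pssy} all the planar saddles can be summed. For an arbitrary bulk entanglement spectrum, Wang~\cite{wang} found that the $n$-th moment of the radiation density matrix is
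\begin{equation}\label{eq:F}
 F_n=\sum_{\pi\in\nc_n}\ \prod_{V\in\pi}b_{|V|}\prod_{\bar V\in\bar\pi}r_{|\bar V|}\ .
\end{equation}
Here $\nc_n$ is the set of non-crossing partitions and $\bar\pi$ is the Kreweras complement of $\pi$. The factor $r_d=\sum_i\la_i^d$ comes from a brane loop of length $d$, where the $\la_i$ are the bulk Schmidt weights. The factor $b_d=\sum_j\omega_j^d$ is the normalized amplitude of a wormhole with $d$ boundaries, where the $\omega_j$ are the thermal weights of the black hole levels.

Wang identified the $F_n$, up to normalization, with the moments of a free multiplicative convolution $\nu_r\boxtimes\mu_{\nu_b}$. He also stressed that the replica trick is a moment problem which need not have a solution, so that this identification is a nontrivial consistency check on the path integral. In this paper we study the converse. We ask how much of \eqref{eq:F} follows from consistency alone.

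\subsection{Problem: Which sums over saddles are consistent?}\label{sec:problem}

The first two moments,
\begin{equation}
 F_1=r_1b_1\ ,\qquad F_2=r_2b_1^2+r_1^2b_2\ ,
\end{equation}
involve only replica-symmetric saddles. Replica symmetry breaking starts with the middle term of
\begin{equation}\label{eq:F3}
 F_3=r_3b_1^3+3\,r_2r_1b_2b_1+r_1^3b_3\ .
\end{equation}
Outside of toy models, one may not know whether such saddles lie on the integration contour, or what their prefactors are. We therefore treat all the coefficients as unknowns.

By a \emph{spectrum} we mean a finite multiset of positive numbers, not necessarily normalized. We write $R=\{\la_i\}$ and $B=\{\omega_j\}$ for the two input spectra, and $r_d$ and $b_d$ for their power sums. For an integer partition $\alpha\vdash n$ with $\ell(\alpha)$ parts, let $r_\alpha:=\prod_i r_{\alpha_i}$, and similarly for $b$.

\begin{defn}\label{def:rule}
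A \emph{replica rule} is a sequence of polynomials
\begin{equation}\label{eq:rule}
 M_n(R,B)=\sum_{\alpha,\beta\vdash n}w_{\alpha\beta}\,r_\alpha b_\beta\ ,\qquad n\ge1\ ,
\end{equation}
with real weights $w_{\alpha\beta}$ that do not depend on $R$ and $B$. The \emph{order} of the monomial $r_\alpha b_\beta$ is $\ell(\alpha)+\ell(\beta)$. It is \emph{planar} if its order is $n+1$, and \emph{subleading} if its order is smaller.
\end{defn}

Every term of $F_n$ is planar, whereas a general rule may contain any order up to $2n$. The ansatz \eqref{eq:rule} is the most general symmetric function of degree $n$ in each spectrum. It says only that each replica carries one copy of the input, and that the answer does not depend on how the modes and levels are labelled.

We next decide what consistency should mean. The $M_n$ should be the moments of a positive spectral density, but quantum mechanics asks for more. The map from the bulk to the boundary is linear, so the black hole state has the form $\sum_i\la_i|\psi_i\rangle\langle\psi_i|$. If we split the radiation modes into two groups, this state splits into a sum of two positive operators. In the same way, splitting the black hole levels into two groups splits the radiation state. The spectra of a sum and of its summands are related by Weyl's inequalities. These are linear in the eigenvalue counting functions, so they survive an ensemble average.

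\begin{defn}\label{def:consistent}
A replica rule is \emph{consistent} if to every pair of spectra one can assign a positive measure $\nu_{R,B}$ on $(0,\infty)$, with
\begin{equation}
 \int x^n\,\dd\nu_{R,B}(x)=M_n(R,B)\quad\text{for all }n\ge1\ ,
\end{equation}
such that the counting functions $\N_{R,B}(x):=\nu_{R,B}((x,\infty))$ satisfy, for all spectra and all $x,y\ge0$,
\begin{align}
 &\N_{R,B}(0)\le\min\{|R|,|B|\}\ ,\label{eq:C1}\\
 &\N_{R,B}(x)\le\N_{R\oplus R',B}(x)\ ,\qquad \N_{R\oplus R',B}(x+y)\le\N_{R,B}(x)+\N_{R',B}(y)\ ,\label{eq:C2}\\
 &\N_{R,B}(x)\le\N_{R,B\oplus B'}(x)\ ,\qquad \N_{R,B\oplus B'}(x+y)\le\N_{R,B}(x)+\N_{R,B'}(y)\ .\label{eq:C3}
\end{align}
Here $\oplus$ is the union of multisets and $|R|$ is the number of entries of $R$.
\end{defn}

The definition involves only averaged spectral densities. We do not assume that they come from a matrix ensemble, that they have compact support, or that they are determined by their moments.

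\subsection{Solution: Two replicas fix the planar sum}\label{sec:solution}

We take from the path integral only the norm and the purity,
\begin{equation}\label{eq:two}
 M_1=r_1b_1\ ,\qquad M_2=r_2b_1^2+r_1^2b_2+\kappa\,r_2b_2\ .
\end{equation}
The PSSY model has $\kappa=0$, but the subleading weight $\kappa$ may be any real number.

\begin{thm}\label{thm:main}
Let $(M_n)$ be a consistent replica rule that satisfies \eqref{eq:two}. Then for every $n$,
\begin{equation}
 M_n=F_n+(\text{subleading monomials})\ .
\end{equation}
Moreover, $(F_n)$ is itself consistent. It is therefore the only consistent rule that satisfies \eqref{eq:two} and has no subleading terms.
\end{thm}

The theorem makes two claims about $M_n$. Monomials of order above $n+1$ cannot occur, so the existence of a planar limit is a conclusion. And every planar monomial has exactly the weight that it has in \eqref{eq:F}.

Distinct saddles can give the same monomial, and only their total weight enters $M_n$. This is enough to show that no saddle can be dropped. Give each $\pi$ in \eqref{eq:F} a constant weight $w(\pi)\le1$, with $w(\pi)=1$ for $n\le2$. The theorem requires $\sum_{\pi\in\nc_n}w(\pi)=|\nc_n|$, so the rule is consistent only if every weight equals one.

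The rigidity extends to the entropy. For normalized spectra, meaning $r_1=b_1=1$, define
\begin{equation}
 S_M(R,B):=-\int x\log x\ \dd\nu_{R,B}(x)\ .
\end{equation}
As in~\cite{pssy,wang}, this is the entropy of a state that is normalized on average. For the rule $(F_n)$ we write $S_F$. This is the radiation entropy given by the convolution formula of~\cite{wang}.

\begin{thm}\label{thm:entropy}
Fix a consistent replica rule that satisfies \eqref{eq:two}. There are constants $C_n$ and a function $\eps(\theta)$, with $\eps(\theta)\to0$ as $\theta\to0$, that depend only on the rule and have the following property. For all normalized spectra $R,B$ whose entries are at most $\theta\le1$,
\begin{equation}
 \left|\frac{M_n(R,B)}{F_n(R,B)}-1\right|\le C_n\theta\ ,\qquad |S_M(R,B)-S_F(R,B)|\le\eps(\theta)\ .
\end{equation}
\end{thm}

The bounds do not depend on the ranks of the spectra or on how widely they are spread. They therefore cover the regime in which the island formula fails at leading order.

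The proof of Theorem~\ref{thm:main} probes a rule in two ways. First we add many radiation modes of tiny weight while $B$ is flat. Weyl's inequalities then force the output spectrum to translate rigidly. This gives a Ward identity for the $M_n$, from which planarity follows. Then we add a single mode of very large weight $\la$. The counting function rises by at most one, and the free convolution saturates this bound on a long interval. As a result, the first moment that deviates from \eqref{eq:F} can deviate only through $r_1,r_2,b_1,b_2$. The Ward identity excludes such a deviation.\\

\textbf{Notations}\\

We write $I_N$ for the spectrum consisting of $N$ ones, $sR$ for $R$ with every entry multiplied by $s$, and $R^{\oplus L}$ for the union of $L$ copies of $R$. If $R$ or $B$ is empty, then $\nu_{R,B}=0$. The planar part of $M_n$ is denoted by $P_n$. The power sums $r_1,\dots,r_n$ of $n$ distinct positive numbers have a nonzero Jacobian. Hence a polynomial identity that holds on all spectra also holds with the $r_d$ and $b_d$ treated as independent variables, and we use this without comment. The symbol $|_{b=N}$ means that every $b_d$ is set to $N$, which corresponds to $B=I_N$. Logarithms are natural.\\

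\textbf{Related works}\\

Formula \eqref{eq:F} was derived in~\cite{wang} from the PSSY path integral, and a version for Gaussian random tensor networks was derived by Cheng et al.~\cite{cheng}. In random matrix theory it describes separable sample covariance matrices, and it is known to be universal among matrices with independent entries~\cite{mp,ps}. These results start from a model, whereas Theorem~\ref{thm:main} starts from inequalities on the averaged density.

Positivity constraints on gravitational path integrals have been studied through the moment problem~\cite{jmz,dily1,dily2}, through trace inequalities~\cite{cmw}, and through the positivity of entropies, where a wormhole bootstrap was suggested~\cite{airy}. Hernandez and Khramtsov~\cite{hk} optimize over the eigenvalue density of the microstate Gram matrix and obtain an upper bound on the Page curve. The ingredient we add is the comparison of different inputs through Weyl's inequalities. Section~\ref{sec:checks} shows that positivity of each output density does not give uniqueness.

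Freeness has a known axiomatic characterization as one of three universal products~\cite{speicher,bgs}. That result concerns joint moments and assumes associativity, and neither enters here. We borrow two classical ideas. The function $\xi$ in Section~\ref{sec:heavy} is an averaged version of Krein's spectral shift function~\cite{krein}, and comparing it with an indicator function is the standard device of the Markov moment problem~\cite{kn}. The quantity $z(\la)$ in Section~\ref{sec:trees} is the formal analog of the outlier position in spiked covariance models~\cite{bbp,bs}.

\section{A primer on counting functions and planar trees}\label{sec:primer}

\subsection{Counting functions}\label{sec:counting}

For a positive semidefinite matrix $A$, let $n_A(x)$ be the number of its eigenvalues that exceed $x\ge0$. Weyl's inequalities (Chapter III of~\cite{bhatia}) state that for two such matrices,
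\begin{equation}\label{eq:weyl}
 n_A(x)\le n_{A+A'}(x)\ ,\qquad n_{A+A'}(x+y)\le n_A(x)+n_{A'}(y)\ .
\end{equation}

This provides many consistent rules. Let $(C_{ij})$ be an infinite random array with finite moments of all orders, whose law is invariant under permutations of the rows and under permutations of the columns. Define the $|R|\times|B|$ matrix
\begin{equation}\label{eq:linear}
 X_{ij}:=\sqrt{\la_i}\,C_{ij}\sqrt{\omega_j}\ ,
\end{equation}
and let $M_n:=\E\,\tr(XX^*)^n$. This is a symmetric polynomial of degree $n$ in each spectrum, and it is unchanged by appending zero entries. It therefore has the form \eqref{eq:rule}. The matrices $X^*X$ and $XX^*$ have the same nonzero eigenvalues. The first is a sum over the rows of $X$ and the second is a sum over its columns. By \eqref{eq:weyl}, the functions $\N_{R,B}:=\E\,n_{XX^*}$ satisfy \eqref{eq:C1}--\eqref{eq:C3}. When the $C_{ij}$ are independent standard complex Gaussians, this is the generalized Page model of~\cite{wang}, and Wick's theorem gives \eqref{eq:two} with $\kappa=0$.

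We will use two facts about an arbitrary consistent rule. Integration by parts gives
\begin{equation}\label{eq:layer}
 M_n(R,B)=n\int_0^\infty x^{n-1}\N_{R,B}(x)\,\dd x\ .
\end{equation}
Setting $y=0$ in \eqref{eq:C2} and using \eqref{eq:C1} gives the interlacing bound
\begin{equation}\label{eq:interlace}
 0\le\N_{R\oplus R',B}(x)-\N_{R,B}(x)\le|R'|\ ,
\end{equation}
and the same bound holds in the second argument.

\subsection{Planar trees}\label{sec:trees}

Each $\pi\in\nc_n$ defines a plane tree. Its black vertices are the blocks of $\pi$, its white vertices are the blocks of $\bar\pi$, and edge $i$ joins the two blocks that contain $i$. Marking the first edge gives the standard bijection between $\nc_n$ and bicolored plane trees with $n$ edges, one of which is marked~\cite{gj}. So $F_n$ is a sum over these trees, in which a black vertex of degree $d$ has weight $b_d$ and a white vertex of degree $d$ has weight $r_d$. Exchanging the colors shows that $F_n(R,B)=F_n(B,R)$. By~\cite{gj}, the coefficient of a planar monomial $r_\alpha b_\beta$ in $F_n$ is the positive integer
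\begin{equation}\label{eq:gj}
 \frac{n\,(\ell(\alpha)-1)!\,(\ell(\beta)-1)!}{\prod_d m_d(\alpha)!\,m_d(\beta)!}\ ,
\end{equation}
where $m_d$ counts the parts equal to $d$. The sum of all the coefficients is $|\nc_n|\le4^n$.

Adding one mode of weight $\la$ to $R$ changes each $r_d$ by $\la^d$. The corresponding first-order variation is
\begin{equation}
 D_\la:=\sum_{d\ge1}\la^d\,\frac{\partial}{\partial r_d}\ .
\end{equation}

\begin{lem}\label{lem:free}
(a) For $n\ge2$ we have $\partial_{r_1}F_n|_{b=N}=nF_{n-1}|_{b=N}$.

(b) Fix nonempty spectra $R,B$ and an integer $n$. There is a real function $z(\la)=b_1\la+O(1)$ such that, as $\la\to\infty$,
\begin{equation}
 D_\la F_m(R,B)=z(\la)^m+O(1)\qquad\text{for }1\le m\le n\ .
\end{equation}
\end{lem}

\begin{proof}
Give each edge a weight $t$. Let $y(t)$ be the generating function of the branches that hang from a white vertex by a single edge, without the weight of that white vertex. Define $\tilde y(t)$ in the same way for a black vertex. As formal power series,
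\begin{equation}\label{eq:y}
 y=t\sum_{d\ge1}b_d\,\tilde y^{\,d-1}\ ,\qquad \tilde y=t\sum_{d\ge1}r_d\,y^{d-1}\ ,\qquad y\tilde y=t\sum_{m\ge1}F_mt^m\ .
\end{equation}
The last identity splits a tree into the two branches that share its marked edge.

The quantity $d\,\partial_{r_d}F_m$ counts trees with a marked edge and a second distinguished edge, possibly the same one, whose white end has degree $d$. The weight of that white end is omitted. A tree with only the second distinguished edge is an ordered $d$-tuple of branches, and the marked edge can then be chosen in $m$ ways. Hence
\begin{equation}\label{eq:dF}
 \frac{\partial F_m}{\partial r_d}=\frac md\,[t^m]\,y(t)^d\ .
\end{equation}

If every $b_d$ equals $N$, the first identity in \eqref{eq:y} reads $y=tN+y\tilde y$. So $[t^n]y=F_{n-1}$ for $n\ge2$, and \eqref{eq:dF} with $d=1$ gives (a).

For (b), note that $y=b_1t+\cdots$ with $b_1>0$, so $y$ has a compositional inverse $t(u)$. Integrating by parts in the formal residue and substituting $u=y(t)$ gives
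\begin{equation}
 \frac md\,[t^m]\,y^d=\mathrm{Res}_t\ t^{-m}y^{d-1}y'=[u^{-d}]\,t(u)^{-m}\ .
\end{equation}
Thus $D_\la F_m$ consists of the positive powers of $\la$ in $\hat z(\la)^m$, where
\begin{equation}
 \hat z(\la):=1/t(1/\la)=b_1\la+c_0+c_1\la^{-1}+\cdots\ .
\end{equation}
Let $z$ be this series truncated after the term $\la^{-n}$. For $m\le n$, the truncation does not affect the positive powers in the $m$-th power, and the other terms of $z^m$ are bounded as $\la\to\infty$.
\end{proof}

\section{Results}\label{sec:results}

In Sections~\ref{sec:light}--\ref{sec:entropy}, $(M_n)$ is a consistent rule that satisfies \eqref{eq:two}. These hypotheses are symmetric in $R$ and $B$, so every statement below also holds with their roles exchanged.

\subsection{Many light modes: A Ward identity}\label{sec:light}

\begin{lem}\label{lem:ward}
Set every $b_d$ equal to $N$ and let $M_0:=N$. Then, as polynomials in $s$, $N$ and the $r_d$,
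\begin{equation}\label{eq:shift}
 M_n(r_1+s,r_2,r_3,\dots)=\sum_{m=0}^n\binom nm s^{n-m}M_m(r_1,r_2,r_3,\dots)\ .
\end{equation}
In particular, $\partial_{r_1}M_n|_{b=N}=nM_{n-1}|_{b=N}$.
\end{lem}

\begin{proof}
Fix $B=I_N$, which we drop from the notation, and fix $s>0$. By \eqref{eq:C1}, we can add a nonnegative atom at zero to each $\nu_R$ to obtain a measure $\bar\nu_R$ of total mass $N$.

Let $T_L:=(s/L)I_L$. Its first power sum is $s$, and its higher power sums tend to zero as $L\to\infty$. By \eqref{eq:two},
\begin{equation}
 \int(x-s)^2\,\dd\bar\nu_{T_L}(x)=\frac{s^2(N^2+\kappa N)}{L}\ .
\end{equation}
Hence $\N_{T_L}(s+\delta)\to0$ for every $\delta>0$. It follows from \eqref{eq:C2} that
\begin{equation}\label{eq:tail}
 \limsup_{L\to\infty}\ \N_{R\oplus T_L}(x+s+\delta)\le\N_R(x)\ ,\qquad x\ge0\ .
\end{equation}

The measures $\bar\nu_{R\oplus T_L}$ have mass $N$, and their moments converge to the left side of \eqref{eq:shift}. A subsequence therefore converges weakly to a measure $\mu$ of mass $N$ with those moments. Let $\mu'$ be the translate of $\bar\nu_R$ by $s$. We claim that
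\begin{equation}\label{eq:dom}
 \mu((x,\infty))\le\mu'((x,\infty))\qquad\text{for all }x\ge0\ .
\end{equation}
For $x<s$ the right side equals $N$. For $x\ge s$, apply the portmanteau theorem for open sets to \eqref{eq:tail} and let $\delta\to0$.

The integrals of the two sides of \eqref{eq:dom} over $x\ge0$ are the first moments of $\mu$ and $\mu'$. By \eqref{eq:two}, both equal $N(r_1+s)$. So \eqref{eq:dom} is an equality almost everywhere, and $\mu=\mu'$. Comparing the $n$-th moments proves \eqref{eq:shift} for all spectra $R$, all $s>0$ and all positive integers $N$. It therefore holds as a polynomial identity.
\end{proof}

The Ward identity already fixes the coefficient $3$ in \eqref{eq:F3}. It cannot fix all the weights, because it only tests flat spectra on one side. For example, the planar five-replica expression
\begin{equation}
 (r_3r_1^2-r_2^2r_1)(b_3b_1^2-b_2^2b_1)
\end{equation}
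vanishes whenever either spectrum is flat. Such terms are excluded in Section~\ref{sec:heavy}.

\subsection{The planar limit exists}\label{sec:planar}

\begin{lem}\label{lem:planar}
The polynomial $M_n$ contains no monomial of order greater than $n+1$.
\end{lem}

\begin{proof}
We first take both spectra flat. The polynomial $f_n(L):=M_n(I_L,I_L)$ is positive at positive integers, because $M_1>0$ implies $\nu_{I_L,I_L}\neq0$. Let $d_n$ be its degree. The Cauchy-Schwarz inequality gives $f_{n+1}^2\le f_nf_{n+2}$, so the integers $d_{n+1}-d_n$ are nondecreasing in $n$. By \eqref{eq:two}, $d_1=2$ and $d_2=3$. Hence either $d_n=n+1$ for all $n$, or $d_n\ge2n-C$ for some constant $C$ and all $n$.

To exclude the second case, use \eqref{eq:shift} with $r_1=0$, and with $s$, $N$ and all the other $r_d$ equal to $L$. The left side is $f_n(L)$. The term $m=0$ on the right has degree $n+1$. For $m\ge1$, a monomial of $M_m$ that does not contain $r_1$ has at most $m/2$ factors $r_d$ and at most $m$ factors $b_d$. The $m$-th term thus has degree at most $n-m+3m/2\le3n/2$. So $d_n\le3n/2$ for $n\ge2$, and we conclude that $d_n=n+1$ for all $n$.

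Now take any nonempty $R$ and $B$, with $|R|=k$ and $|B|=N$. We have $R^{\oplus L}=\bigoplus_i\la_iI_L$ and $B^{\oplus L}=\bigoplus_j\omega_jI_L$. Repeated use of \eqref{eq:C2} and \eqref{eq:C3} gives
\begin{equation}
 \N_{R^{\oplus L},B^{\oplus L}}(kNx)\le\sum_{i,j}\N_{\la_iI_L,\,\omega_jI_L}(x)\ .
\end{equation}
By \eqref{eq:layer} and the homogeneity of $M_n$,
\begin{equation}
 0\le M_n(R^{\oplus L},B^{\oplus L})\le(kN)^n\,r_nb_n\,f_n(L)=O(L^{n+1})\ .
\end{equation}
On the other hand,
\begin{equation}\label{eq:scaling}
 M_n(R^{\oplus L},B^{\oplus L})=\sum_{\alpha,\beta\vdash n}w_{\alpha\beta}\,L^{\ell(\alpha)+\ell(\beta)}\,r_\alpha b_\beta\ .
\end{equation}
For $d>n+1$, the coefficient of $L^d$ therefore vanishes on all spectra, so all its weights vanish.
\end{proof}

\subsection{One heavy mode: The first deviation}\label{sec:heavy}

We now turn the interlacing bound into a constraint on the planar parts $P_n$.

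\begin{lem}\label{lem:xi}
For all nonempty spectra $R,B$ and every $\la>0$, there is a measurable function $\xi:[0,\infty)\to[0,1]$ such that
\begin{equation}\label{eq:xi}
 m\int_0^\infty x^{m-1}\xi(x)\,\dd x=D_\la P_m(R,B)\qquad\text{for all }m\ge1\ .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:interlace}, the function
\begin{equation}
 \xi_L(x):=\N_{R^{\oplus L}\oplus\{\la\},\,B^{\oplus L}}(Lx)-\N_{R^{\oplus L},\,B^{\oplus L}}(Lx)
\end{equation}
takes values in $[0,1]$. By \eqref{eq:layer},
\begin{equation}
 m\int_0^\infty x^{m-1}\xi_L(x)\,\dd x=L^{-m}\Big[M_m\big((Lr_d+\la^d)_d,(Lb_d)_d\big)-M_m\big((Lr_d)_d,(Lb_d)_d\big)\Big]\ .
\end{equation}
A monomial of order $p$ contributes $L^{p-1}D_\la(r_\alpha b_\beta)+O(L^{p-2})$ to the bracket. Since $p\le m+1$ by Lemma~\ref{lem:planar}, the right side tends to $D_\la P_m$.

Let $\xi$ be a weak-$*$ limit in $L^\infty$ of a subsequence of the $\xi_L$. It takes values in $[0,1]$. The moments pass to the limit, because $\int_X^\infty x^{m-1}\xi_L\le X^{-1}\int_0^\infty x^m\xi_L=O(1/X)$ uniformly in $L$.
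\end{proof}

\begin{lem}\label{lem:first}
Let $n\ge3$ and suppose that $P_m=F_m$ for all $m<n$. Then $\Delta:=P_n-F_n$ does not depend on $r_d$ for any $d\ge3$.
\end{lem}

\begin{proof}
Fix nonempty $R,B$ and let $\la\to\infty$. Take $z=z(\la)$ from Lemma~\ref{lem:free}(b), which is positive for large $\la$, and take $\xi$ from Lemma~\ref{lem:xi}. Put $g:=\xi-\mathbf 1_{[0,z]}$ and
\begin{equation}
 \gamma_m:=\int_0^\infty x^{m-1}g(x)\,\dd x=\frac{D_\la P_m-z^m}{m}\ .
\end{equation}
By the hypothesis and Lemma~\ref{lem:free}(b),
\begin{equation}\label{eq:gamma}
 \gamma_m=O(1)\quad(1\le m<n)\ ,\qquad \gamma_n=\frac1nD_\la\Delta+O(1)\ .
\end{equation}
We also have $\gamma_m=O(\la^m)$ for every $m$, since $D_\la P_m$ has degree at most $m$ in $\la$.

Because $0\le\xi\le1$, the function $g$ is nonpositive below $z$ and nonnegative above $z$. So $(x-z)g(x)\,\dd x$ is a positive measure. Its moments are
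\begin{equation}
 \sigma_m:=\int_0^\infty x^m(x-z)g(x)\,\dd x=\gamma_{m+2}-z\gamma_{m+1}\ ,\qquad m\ge0\ .
\end{equation}
The estimates above give $\sigma_{n-3}=O(\la)$ and $\sigma_{2n-4}=O(\la^{2n-2})$. By H\"older's inequality,
\begin{equation}
 0\le\sigma_{n-2}\le\sigma_{n-3}^{\frac{n-2}{n-1}}\ \sigma_{2n-4}^{\frac1{n-1}}=O\big(\la^{3-\frac1{n-1}}\big)\ .
\end{equation}
Therefore $\gamma_n=\sigma_{n-2}+z\gamma_{n-1}=o(\la^3)$. By \eqref{eq:gamma}, the polynomial $D_\la\Delta=\sum_d\la^d\partial_{r_d}\Delta$ has degree at most two in $\la$. So $\partial_{r_d}\Delta(R,B)=0$ for $d\ge3$, and $R,B$ were arbitrary.
\end{proof}

\subsection{The free convolution formula is forced}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:planar}, the first claim reduces to $P_n=F_n$. This holds for $n\le2$ by \eqref{eq:two}. Let $n\ge3$, assume that it holds below $n$, and set $\Delta:=P_n-F_n$.

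Lemma~\ref{lem:first} and its mirror image show that $\Delta$ involves only $r_1,r_2,b_1,b_2$. The monomial $r_2^ir_1^{n-2i}b_2^jb_1^{n-2j}$ has order $2n-i-j$. Since $\Delta$ is planar,
\begin{equation}\label{eq:Delta}
 \Delta=\sum_{\substack{i+j=n-1\\ 0\le i,j\le n/2}}c_i\ r_2^i\,r_1^{n-2i}\ b_2^j\,b_1^{n-2j}\ .
\end{equation}
In the Ward identity of Lemma~\ref{lem:ward}, keep the terms of total degree $n$ in $N$ and the $r_d$. This gives $\partial_{r_1}P_n|_{b=N}=nP_{n-1}|_{b=N}$. Subtracting Lemma~\ref{lem:free}(a) and using $P_{n-1}=F_{n-1}$, we obtain $\partial_{r_1}\Delta|_{b=N}=0$. Different terms of \eqref{eq:Delta} contain different powers of $r_2$, so $(n-2i)c_i=0$ for each $i$. The mirror argument gives $(n-2j)c_i=0$. Adding these two equations and using $i+j=n-1$ gives $2c_i=0$. Hence $\Delta=0$, which completes the induction.

It remains to show that $(F_n)$ is consistent. Take the Gaussian rule of Section~\ref{sec:counting}, whose planar part is $F_n$ by what we just proved. Consider the measures with counting functions $L^{-1}\N_{R^{\oplus L},B^{\oplus L}}(Lx)$, completed to total mass $|R|$ by an atom at zero. By \eqref{eq:scaling}, their moments tend to $F_n(R,B)$. These numbers grow at most exponentially in $n$. So the measures converge weakly to a compactly supported measure with moments $F_n(R,B)$, whose restriction to $(0,\infty)$ we call $\nu^F_{R,B}$. For each $L$ the rescaled counting functions satisfy \eqref{eq:C1}--\eqref{eq:C3}. The inequalities pass to the limit whenever the arguments are positive continuity points of the limiting counting functions. By right-continuity they then hold for all $x,y\ge0$.
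\end{proof}

To match the normalization of~\cite{wang}, let $k=|R|$ and $\nu_r=\frac1k\sum_i\delta_{k\la_i}$. Let $\mu_{\nu_b}$ be the free compound Poisson law with free cumulants $k^{d-1}b_d$. The moment formula for products of free variables (Lecture~14 of~\cite{ns}) shows that the $n$-th moment of $\nu_r\boxtimes\mu_{\nu_b}$ is $k^{n-1}F_n$. So, away from zero, $\nu_r\boxtimes\mu_{\nu_b}$ is the image of $\nu^F_{R,B}/k$ under $x\mapsto kx$.

\subsection{The radiation entropy}\label{sec:entropy}

When a spectrum is widely spread, the integer moments see only its largest entries. We therefore need a further argument for the von Neumann entropy. We use interlacing to treat one scale at a time.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
A subleading monomial has a factor $r_d$ or $b_d$ with $d\ge2$. For normalized spectra we have $r_d\le\theta\,r_{d-1}r_1$, and likewise for $b_d$. Each use of this bound raises the order by one and gains a factor $\theta\le1$. So every subleading monomial is at most $\theta$ times a planar monomial. By \eqref{eq:gj}, every planar monomial is at most $F_n$. The bound on $M_n/F_n$ now follows from Theorem~\ref{thm:main}.

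For the entropy, define for $t>0$
\begin{equation}\label{eq:h}
 h(t):=\int\frac{tx}{1+tx}\,\dd\nu_{R,B}(x)=\int_0^\infty\frac{t}{(1+tx)^2}\,\N_{R,B}(x)\,\dd x\ ,
\end{equation}
and define $h_F$ in the same way from $\nu^F_{R,B}$. We have
\begin{equation}
 -x\log x=\int_0^\infty\Big(\frac{tx}{1+tx}-\frac{tx}{1+t}\Big)\frac{\dd t}{t^2}\ .
\end{equation}
For each $x$ the integrand has a fixed sign, and $|x\log x|$ is integrable against both measures, so Fubini's theorem applies. The two measures have the same first moment. Hence
\begin{equation}\label{eq:Sdiff}
 S_M-S_F=\int_0^\infty\big(h(t)-h_F(t)\big)\frac{\dd t}{t^2}\ .
\end{equation}

Fix $K>0$. Let $R_t$ and $B_t$ be the spectra obtained by removing all entries larger than $K/t$. Let $J(t)$ be the total number of entries removed, and let $v(t)$ be the sum of the squares of all the remaining entries. Since $R$ and $B$ are normalized,
\begin{equation}\label{eq:Jv}
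 \int_0^\infty J(t)\frac{\dd t}{t^2}=\frac2K\ ,\qquad\int_0^\infty v(t)\,\dd t=2K\ .
\end{equation}
Let $\nu'$ and $\nu'_F$ be the images of $\nu_{R_t,B_t}$ and $\nu^F_{R_t,B_t}$ under $x\mapsto u=tx$. Both rules are consistent. By \eqref{eq:interlace} and \eqref{eq:h}, removing the entries lowers each of $h(t)$ and $h_F(t)$ by an amount in $[0,J(t)]$. Therefore
\begin{equation}\label{eq:trunc}
 |h(t)-h_F(t)|\le J(t)+\left|\int\frac{u}{1+u}\,\dd(\nu'-\nu'_F)\right|\ .
\end{equation}

The truncated spectra have first power sums at most one and entries at most $\vartheta:=\min\{\theta,K/t\}$. Their power sums thus satisfy $r_d,b_d\le\vartheta^{d-1}$, and also $r_d,b_d\le\vartheta^{d-2}v(t)$ when $d\ge2$. So a monomial of order $2n-e$ with $e\ge1$ is at most $\vartheta^{e-1}v(t)$. Planar monomials have $e=n-1$ and subleading ones have $e\ge n$. On $(R_t,B_t)$ we obtain, for $n\ge2$,
\begin{equation}\label{eq:mombounds}
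 F_2\le v(t)\ ,\qquad F_n\le4^n(K/t)^{n-2}v(t)\ ,\qquad|M_n-F_n|\le C'_n\,\theta\,(K/t)^{n-2}v(t)\ ,
\end{equation}
where $C'_n$ depends only on the rule. The second bound shows that $\nu'_F$ is supported in $[0,4K]$. The third shows that for every polynomial $p$,
\begin{equation}\label{eq:poly}
 \left|\int u^2p(u)\,\dd(\nu'-\nu'_F)\right|\le C_{p,K}\,\theta\,t^2v(t)\ .
\end{equation}

Now fix a positive integer $m$ and set
\begin{equation}
 \rho(u):=\Big(\frac{4K-u}{4K+1}\Big)^{2m}\ ,\qquad q(u):=\frac{1-\rho(u)}{1+u}\ ,\qquad\delta:=\Big(\frac{4K}{4K+1}\Big)^{2m}\ .
\end{equation}
Since $\rho(-1)=1$, the function $q$ is a polynomial. Moreover $\rho\ge0$ everywhere, $\rho\le\delta$ on $[0,4K]$, and
\begin{equation}
 \frac{u}{1+u}=u-u^2q(u)-\frac{u^2\rho(u)}{1+u}\ .
\end{equation}
The first term has the same integral against $\nu'$ and $\nu'_F$. The second is controlled by \eqref{eq:poly}. The third is at most $u^2\rho(u)$ in absolute value. We have $\int u^2\rho\,\dd\nu'_F\le\delta\,t^2v(t)$ by \eqref{eq:mombounds}, and \eqref{eq:poly} transfers this bound to $\nu'$. Thus the last term of \eqref{eq:trunc} is at most $(2\delta+C_{K,m}\theta)\,t^2v(t)$. Inserting this into \eqref{eq:Sdiff} and using \eqref{eq:Jv} gives
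\begin{equation}
 |S_M-S_F|\le\frac2K+2K\,(2\delta+C_{K,m}\,\theta)\ .
\end{equation}
The constant $C_{K,m}$ does not depend on $R$ or $B$. Let $\eps(\theta)$ be the infimum of the right side over $K$ and $m$. Choosing first $K$ large, then $m$ large, and then $\theta$ small shows that $\eps(\theta)\to0$.
\end{proof}

\subsection{Sanity checks}\label{sec:checks}

We now test the hypotheses and the conclusion of Theorem~\ref{thm:main} on examples.

\subsubsection{Positivity is not enough}

Keeping only the replica-symmetric saddles already violates positivity. At $R=B=I_1$ it gives $M_1=1$ and $M_2=M_3=2$, so $M_1M_3<M_2^2$. Positivity does not, however, determine the missing terms. Consider
\begin{equation}
 \nu_{R,B}:=\sum_{i,j}\frac{\la_i\omega_j}{x_{ij}}\,\delta_{x_{ij}}\ ,\qquad x_{ij}:=\la_ib_1+\omega_jr_1\ .
\end{equation}
This measure is positive and compactly supported. It obeys the rank bound \eqref{eq:C1}, because $\la_i\omega_j/x_{ij}\le\min\{\omega_j/b_1,\la_i/r_1\}$. Its moments
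\begin{equation}
 M_n=\sum_{m=0}^{n-1}\binom{n-1}{m}\,r_{m+1}r_1^{n-1-m}\ b_{n-m}b_1^m
\end{equation}
are planar and satisfy \eqref{eq:two}. Both replica-symmetric monomials have weight one for every $n$. So this rule defines a soluble Hausdorff moment problem, just as \eqref{eq:F} does. Yet it has $2$ in place of the $3$ in \eqref{eq:F3}. For two normalized flat spectra of rank $k$, its entropy is $\log k-\log2$, whereas Page's value at large $k$ is $\log k-\frac12$.

\subsubsection{Weyl's inequalities are needed in both inputs}

Let each radiation mode $i$ independently choose a black hole level $J_i$, with $\Pr(J_i=j)=\omega_j/b_1$. Take the black hole state to be $b_1\sum_i\la_i|J_i\rangle\langle J_i|$. This state is additive in $R$, so its averaged spectrum obeys \eqref{eq:C1} and \eqref{eq:C2}. Its moments are
\begin{equation}
 M_n=\sum_{\pi\in\mathcal P_n}b_{|\pi|}\,b_1^{n-|\pi|}\sum_{(i_V)\ \text{distinct}}\ \prod_{V\in\pi}\la_{i_V}^{|V|}\ ,
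\end{equation}
where $\mathcal P_n$ is the set of all partitions of $n$ points and $|\pi|$ is the number of blocks. The inner sum equals $\prod_Vr_{|V|}$ plus a combination of products of fewer power sums. So this is a replica rule, and it satisfies \eqref{eq:two} with $\kappa=-1$. Its planar weights add up to $|\mathcal P_n|$, and $|\mathcal P_4|=15$ while $|\nc_4|=14$. Hence \eqref{eq:C3} cannot be omitted, and by symmetry neither can \eqref{eq:C2}.

\subsubsection{The two-replica weights are extremal}

Suppose that a consistent rule has $M_1=r_1b_1$ and $M_2=a\,r_2b_1^2+a'r_1^2b_2+\kappa\,r_2b_2$. The rank bound gives $M_2\ge M_1^2$ at $(R,B)=(I_1,I_N)$. Letting $N\to\infty$ shows that $a\ge1$, and by symmetry $a'\ge1$.

Larger values do occur. Multiply the $i$-th row of a Gaussian array by $\sqrt{A_i}$, where the $A_i$ are independent copies of a bounded positive random variable $A$ with mean one. The rule \eqref{eq:linear} then has $a=\E A^2$ and $a'=1$. Its planar part is $F_n$ with each $r_d$ replaced by $\E[A^d]\,r_d$. When $a>1$, this is not determined by $a$. So the gravitational weights $a=a'=1$ lie at the corner of the allowed region, and rigidity can fail away from that corner.

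\subsubsection{The subleading weights are not determined}

Let the $C_{ij}$ in \eqref{eq:linear} be independent copies of a complex random variable $C$ with a rotation-invariant law, finite moments of all orders and $\E|C|^2=1$. Then \eqref{eq:two} holds with $\kappa=\E|C|^4-2$, and Theorem~\ref{thm:main} agrees with the known universality of the limiting spectrum~\cite{mp,ps}. On the other hand, $M_3(I_1,I_1)=\E|C|^6$ is not determined by $\kappa$. The theorem therefore cannot be extended to all the subleading weights.

\section{Takeaway: Freeness from consistency}\label{sec:discussion}

In the PSSY model, freeness is found by evaluating every planar saddle. We showed that, within the class of Definition~\ref{def:rule}, it follows from the two-replica answer together with the spectral inequalities implied by linearity. The replica-symmetry-breaking saddles are needed for consistency, and their total planar weights carry no further information about the theory.

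The main restriction is that the weights must be independent of the spectra and the rule must be consistent for all of them. This is natural when each saddle factorizes into wormhole amplitudes and matter loops. We make no claim about theories in which back-reaction spoils this factorization.

Two questions remain open. The second inequalities in \eqref{eq:C2} and \eqref{eq:C3} were used with $y>0$ only in Lemmas~\ref{lem:ward} and~\ref{lem:planar}, and we do not know whether the interlacing bound \eqref{eq:interlace}, imposed in both inputs, could replace them. It would also be useful to describe all consistent rules with $a>1$ or $a'>1$. They would measure how far the radiation spectrum can depart from the free convolution when the purity is not minimal.

\end{document}
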